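# Rate-Constrained Distributed Estimation with Uncalibrated Sensors: Interchangeable Sensors Need Different Bit Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**— A fusion center estimates $\theta\in[-W,W]$ from $N$ sensors that may send $B$ bits in total, with fixed message lengths, shared randomness and no feedback. The noises are independent, symmetric and unimodal. At least a fraction $\alpha\le 1/8$ of them have variance at most $\sigma^2$, but nobody knows which. We assume $W\ge\sigma/\alpha$ and consider mean square errors (MSE) below a small constant times $\sigma^2/\log(W/\sigma)$. In this regime we determine, up to absolute constants, the minimax MSE of every bit allocation over all quantizers and fusion rules. For $N\ge B$, the best allocation has MSE of order $\sigma^2\alpha^{-4/3}\log^{2/3}(1/\alpha)/B$. Although the sensors are interchangeable, no common bit rate attains this order as $\alpha\to0$. Allowing only $R$ different rates costs the cube root of the $(2R-1)$-fold iterated logarithm of $1/\alpha$, so order optimality takes $\frac12\log^*(1/\alpha)+O(1)$ different rates. The lower bounds already hold for Gaussian noise.

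## I. INTRODUCTION

A sensor network with a fixed bit budget can collect many coarse messages or a few fine ones. Li and AlRegib [1] studied this tradeoff through the equivalent 1-bit MSE function, which is a sensor's bit rate times its MSE bound. Their method activates the least noisy sensors and gives equal rates to sensors of equal quality. It therefore needs a calibrated network, in which the individual noise variances are known.

Bit allocation has been studied in several other settings. In [2], each sensor sets its message length from its own signal-to-noise ratio. The work of [3] gives conditions under which identical one-bit sensors are optimal. For a scalar Gaussian mean with known common variance, [4] shows that the minimax order depends on the allocation only through its total. For identically distributed samples with a moment bound, [5] and [6] attain the optimal one-bit order without feedback.

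Unknown, unequal variances have been studied for unquantized data [7]–[10]. In the subset-of-signals model of [8], an unknown set of $\alpha N$ samples has variance at most $\sigma^2$. For $\alpha N\ge N^{1/4}$, the optimal squared error is $\sigma^2\alpha^{-4/3}/N$ up to logarithmic factors [8], [9].

We ask what becomes of the tradeoff in [1] when the good sensors cannot be identified. How many sensors should transmit, and should they share one rate, now that they all look alike? We have not found this question in the literature. The unquantized results do not answer it, since the dependence on the allocation is absent from them.

We find the order of the minimax MSE for every allocation, in the regime stated in the abstract, and then optimize it. The good sensors create a narrow peak in the distribution of the observations, and long messages locate that peak most cheaply. Moderately noisy sensors can bury it, but they then form a wider peak of unknown width. Different ranges of widths call for different rates.

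Section II gives the model and the tools. Section III treats a given allocation, and Section IV the total bit constraint. Section V compares the optimum with uniform schemes, and Section VI concludes.

## II. PROBLEM STATEMENT AND BACKGROUND

Sensor $i$ observes $x_i=\theta+n_i$, where $i=1,\dots,N$ and $|\theta|\le W$. A network is *admissible* if its noises are independent, each is symmetric and unimodal about zero, and at least $\alpha N$ of them have variance at most $\sigma^2$. The sensors and the fusion center know only $N,W,\alpha,\sigma$. Throughout,
$$0<\alpha\le 1/8,\qquad W\ge\sigma/\alpha .$$

An *allocation* is a fixed list $\mathbf b=(b_1,\dots,b_K)$ of positive integers with $K\le N$. A scheme uses a shared random seed, independent of the network, to select $K$ distinct sensors and $K$ measurable quantizers. The $k$-th quantizer has at most $2^{b_k}$ values and sees only the observation of the $k$-th selected sensor. The estimate is any function of the messages and the seed. Private randomness can be included in the seed.

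Let $E^*(\mathbf b)$ be the infimum, over these schemes, of the worst MSE over $\theta$ and admissible networks. We will compare it with the quantity $D$ defined by
$$a_{kj}=2^{\min(b_k,j)},\qquad F_j=\sum_{k=1}^K a_{kj},\qquad H_J=\sum_{j=1}^J\frac{j}{F_j},$$
$$D=D(\mathbf b)=\min_{J\ge1}\left[\frac1{\alpha^2F_J}+4^JH_J\right].\tag{1}$$
Note that $F_1=2K$ and $F_j\le F_{j+1}\le 2F_j$. Hence
$$D\ge\frac1K\min_{s>0}\left(\frac1{\alpha^2s}+\frac{s^2}2\right)\ge\frac{\alpha^{-4/3}}K\ge\frac1{\alpha N}.\tag{2}$$

Logarithms have base 2. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. In constructions and proofs we rescale so that $\sigma=1$.

We use three published results.

* **Khinchin's representation** [11]. A symmetric unimodal variable has the law of $\rho U$, where $U$ is uniform on $[-1,1]$ and $\rho\ge0$ is independent of $U$.
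* **The Carlen–Lieb–Loss inequality** [12]. For a uniform permutation $\Pi$ of $\{1,\dots,N\}$ and nonnegative functions $f_k$,
$$\mathbb E\prod_{k=1}^N f_k(\Pi(k))\le\prod_{k=1}^N\Big(\frac1N\sum_i f_k(i)^2\Big)^{1/2}.\tag{3}$$
* **The van Trees inequality** [13]. Give $\theta$ the density $q(\theta)=W^{-1}\cos^2(\pi\theta/2W)$ on $[-W,W]$. If a finite-valued observation has positive $C^1$ probabilities and Fisher information $I(\theta)$, every estimator has Bayes MSE at least $(\int qI+\pi^2/W^2)^{-1}$.

## III. DISTRIBUTED ESTIMATION WITH A GIVEN BIT ALLOCATION

Our method compares the mass on the two sides of a candidate point at several widths, an idea from the balance tests of [9]. It compresses by random hashing, as in [14]. As in [5], [6], localization and refinement both take place at the decoder. The procedure has four steps.

**1) Assign widths.** Take $J$ attaining (1), and put $s=2^J$ and $r_j=2^{J-j}$ for $1\le j\le J$. Choose probability vectors $(p_{kj})_j$ so that the numbers $S_j=\sum_kp_{kj}a_{kj}$ satisfy
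$$S_J\ge F_J/2,\qquad \sum_{j=1}^J 1/S_j\le96H_J.\tag{4}$$
Lemma 1 shows that this is possible. Give role $k$ to sensor $\Pi(k)$, for a uniform permutation $\Pi$. Each role independently draws an index $j_k$ with law $(p_{kj})_j$.

**2) Quantize.** Role $k$ sets $r=r_{j_k}$ and $M=2^{b_k}$. It divides the line into cells of length $r$ with centers $z_i=z_0+ir$, where $z_0$ is uniform on $[0,r)$. The cells get independent uniform labels $h(i)\in\{1,\dots,M\}$. All these choices are independent across roles. The sensor sends the label $y_k$ of the cell containing its observation.

**3) Combine.** Let $\psi$ be the odd function equal to $\min(x,10-x)$ on $[0,10]$ and to zero beyond 10. With $w_j=s+\alpha^{-1}\mathbf 1\{j=J\}$, form
$$Y_k(u)=\sum_i\frac{M\,\mathbf 1\{h(i)=y_k\}-1}{M-1}\,\psi\Big(\frac{z_i-u}r\Big),\qquad 
\hat\Psi(u)=\sum_k\frac{w_{j_k}a_{kj_k}}{S_{j_k}}Y_k(u).$$

**4) Locate the sign change.** Let $\mathcal G$ be a finite grid in $[-W,W]$ that contains the endpoints and has spacing at most $1/4$. Choose $\tilde\theta\in\mathcal G$ minimizing
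$$V(v)=\max_{u\in\mathcal G}\hat\Psi(u)\operatorname{sgn}(u-v).$$
Output the leftmost minimizer $\hat\theta$ of $|\hat\Psi|$ on $[\tilde\theta-\frac12,\tilde\theta+\frac12]\cap[-W,W]$.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, if $D(\mathbf b)\le c_0/\log(W/\sigma)$, this method has MSE at most $C\sigma^2D(\mathbf b)$ for every $\theta\in[-W,W]$ and every admissible network.*

*Proof:* We need two lemmas.

**Lemma 1.** *Probabilities satisfying (4) exist.*

*Proof:* All indices $i,j,l$ lie in $\{1,\dots,J\}$. Define $d_j$ by
$$\frac1{d_j}=\max_i\frac i{F_i}\Big(\frac23\Big)^{(j-i)_+}.$$
For $i\ge j$, monotonicity of $F$ gives $i/F_i\le2\sum_{l\ge j/2}1/F_l$. Summed over $j$, this bound is at most $4H_J$. The terms with $i<j$ sum to at most $2H_J$. Also $d_j\le(F_i/i)(3/2)^{(j-i)_+}$ for every $i$. Therefore
$$\sum_j\frac1{d_j}\le6H_J,\qquad \sum_jd_j2^{-(j-i)_+}\le\frac{F_i}i(i+3)\le4F_i.\tag{5}$$

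Given $\lambda_j\ge0$, let $\Gamma(x)=\max_j\lambda_j\min(x,2^j)$ for $x\ge0$, and let $\bar\Gamma$ be its least concave majorant. Since $\Gamma(x)\le\Gamma(x_0)(1+x/x_0)$ for every $x_0>0$, we have $\bar\Gamma\le2\Gamma$.

The function $\Gamma$ is convex between consecutive points of $0,2,4,\dots,2^J$ and constant afterwards. Thus $\bar\Gamma(x)=\sum_i\nu_i\min(x,2^i)$ with $\nu_i\ge0$. Evaluating at $x=2^j$ gives $\lambda_j\le\sum_i\nu_i2^{-(j-i)_+}$. By (5),
$$\sum_j\lambda_jd_j\le4\sum_i\nu_iF_i=4\sum_k\bar\Gamma(2^{b_k})\le8\sum_k\max_j\lambda_ja_{kj}=8\max_p\sum_j\lambda_jS_j .$$
The minimax theorem now gives one $p$ with $S_j\ge d_j/8$ for all $j$. Averaging it with the assignment that always chooses $J$ proves (4). ∎

Write $\Psi=\mathbb E\hat\Psi$ and $Z=\hat\Psi-\Psi$. Represent the noise of a uniformly chosen sensor as $n=\rho U$, and put
$$G(r)=\Pr(\rho\le3r),\qquad \kappa=1+s\sum_jG(r_j)/r_j .$$
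The method does not need to know $\kappa$. The next lemma shows that the same factor controls both its signal and its variance.

**Lemma 2.** *(a) $\Psi(u)\operatorname{sgn}(\theta-u)\ge0$ for all $u$, and $|\Psi(u)|\ge\frac23\kappa|\theta-u|$ for $|\theta-u|\le1$. Also $\Psi(\theta)=0$.*

*(b) For every interval $I$ of length 2 and $0\le t\le c/D$,*
$$\mathbb E\exp\big(t\sup_I|Z|\big)\le2\exp(Ct^2\kappa D).$$

*Proof:* In $Y_k$, the occupied cell has coefficient 1. Given the observation, the cells and $y_k$, the other coefficients are independent, with mean zero and variance $1/(M-1)$.

(a) Put $\delta=\theta-u$ and $\chi(x)=\int_{x-1/2}^{x+1/2}\psi$. Averaging over labels and offsets gives
$$\Psi(u)=\sum_jw_j\,\mathbb E\chi\big((n+\delta)/r_j\big).$$
The function $\chi$ is odd, nonnegative on $[0,\infty)$, and equal to $x$ for $|x|\le4$. So $\Psi$ is odd in $\delta$, and we may take $\delta\ge0$. Given $\rho>0$, the $j$-th expectation equals
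$$\frac1{2\rho}\int_{|\rho-\delta|}^{\rho+\delta}\chi(x/r_j)\,dx\ge0 .$$
It is also nonnegative when $\rho=0$, and it equals $\delta/r_j$ when $\rho\le3r_j$ and $\delta\le1$.

A sensor of variance at most 1 has $\mathbb E\rho^2\le3$, so Markov's inequality gives $G(1)\ge2\alpha/3$. For $\delta\le1$ it follows that
$$\Psi(u)\ge\delta\big(\kappa-1+G(1)/\alpha\big)\ge\tfrac23\kappa\delta .$$

(b) For every $\rho\ge0$,
$$\min(1,1/\rho)\le\frac1s+\sum_j\frac{\mathbf 1\{\rho\le3r_j\}}{r_j}.$$
Indeed, the first term suffices if $\rho>3s/2$. Otherwise the smallest $r_j\ge\rho/3$ is at most $\max(1,\rho)$. Hence, for every $\delta$,
$$\Pr(|n+\delta|\le11r_j)\le11r_j\,\mathbb E\min(1,1/\rho)\le11\kappa2^{-j}.$$
At most 21 cells contribute to $Y_k(u)$, and the occupied cell contributes only on the event just bounded. Thus $|Y_k(u)|\le C$ and
$$\mathbb E[Y_k(u)^2\mid j_k=j]\le C(\kappa2^{-j}+2^{-b_k})\le C\kappa/a_{kj}.$$

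Let $X_k$ be the $k$-th summand of $\hat\Psi(u)$. By (4), $\sum_jw_j^2/S_j\le192D$. Since $a_{kj}\le s\le w_j$, we obtain
$$|X_k|\le CD,\qquad\sum_k\mathbb EX_k^2\le C\kappa\sum_jw_j^2/S_j\le C\kappa D .$$
Given $\Pi$, the $X_k$ are independent. Apply (3) to their conditional moment generating functions, with $f_k=1$ for $k>K$. Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ then give
$$\mathbb Ee^{tZ(u)}\le\prod_k\big(\mathbb Ee^{2t(X_k-\mathbb EX_k)}\big)^{1/2}\le e^{Ct^2\kappa D},\qquad|t|\le c/D .$$
The same argument applies to the right derivative $Z'(u)$, because $|\psi'|\le1$ and $r_j\ge1$. Finally, $\sup_I|Z|$ is at most the average of $|Z|+2|Z'|$ over $I$. Convexity of the exponential gives (b). ∎

We now prove Theorem 1. Let $\mathcal E$ be the event $\sup_{[-W,W]}|Z|<\kappa/12$. Lemma 2(b), with $t$ a small multiple of $1/D$, and a union bound give $\Pr(\mathcal E^c)\le4We^{-c/D}$.

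On $\mathcal E$, Lemma 2(a) shows that a grid point nearest to $\theta$ has $V<\kappa/12$. If $|v-\theta|>1/2$, some grid point between $v$ and $\theta$ has distance from $\theta$ in $[1/4,1/2]$. That point gives $V(v)>\kappa/6-\kappa/12$. Hence $|\tilde\theta-\theta|\le1/2$.

It follows that $|\hat\theta-\theta|\le1$ and $|\hat\Psi(\hat\theta)|\le|\hat\Psi(\theta)|=|Z(\theta)|$. Therefore, on $\mathcal E$,
$$\tfrac23\kappa|\hat\theta-\theta|\le|\Psi(\hat\theta)|\le2\sup_{|u-\theta|\le1}|Z(u)| .$$
Since $D\le1\le\kappa$, we may take $t=c/\sqrt{\kappa D}$ in Lemma 2(b). This bounds the second moment of the supremum by $C\kappa D$. The MSE is thus at most $CD/\kappa+16W^3e^{-c/D}$, which is at most $CD$ for small $c_0$. ∎

The next theorem shows that other quantizers and fusion rules can gain only a constant factor.

**Theorem 2.** *There is an absolute constant $C_0$ such that, if $\alpha N\ge C_0\log(W/\sigma)$, every allocation satisfies*
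$$E^*(\mathbf b)\ge c\sigma^2\min\{D(\mathbf b),1\}.$$
*This remains true if all noises are required to be Gaussian.*

*Proof:* We combine bounds on quantized Fisher information with the van Trees inequality, following the general approach of [15].

*Step 1: A difficult noise law.* Now let $J$ be the first index with $4^JH_J\ge1/(\alpha^2F_J)$. This inequality fails at $J=1$ and holds whenever $2^J\ge1/\alpha$. So $J\ge2$ and $2^{J-1}<1/\alpha$. Evaluating (1) at $J-1$ gives $D\le4/(\alpha^2F_J)$, and hence
$$\alpha^2F_J+\frac1{4^JH_J}\le\frac8D.\tag{6}$$

Again put $s=2^J$ and $r_j=2^{J-j}$, so that $1\le r_j<1/\alpha$. Define
$$\mu_j=\frac1{H_J}\sum_{i=j}^J\frac1{F_i},\qquad\tau_j=\sum_{i\le j}\mu_i,\qquad\lambda_j=\tau_j^2-\tau_{j-1}^2 .$$
The choice of $\mu$ is modeled on Sawyer's duality for decreasing functions [16]. The $\mu_j$ decrease, $\tau_J=1$, and $\lambda_j\le2\tau_j\mu_j$.

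Let $\varphi$ be the standard normal density, let $g(x)=\frac\alpha2e^{-\alpha|x|}$, and set
$$f(x)=2\alpha\varphi(x)+\frac1{2s}\sum_j\lambda_j\varphi(x/r_j)+\gamma g(x),$$
where $\gamma$ makes the total mass one. Each of the first two parts has mass at most $1/4$, so $\gamma\ge1/2$. A Laplace law is a Gaussian law with an exponentially distributed variance. Thus $f$ is a mixture of centered Gaussians whose variance is at most 1 with probability at least $2\alpha$.

*Step 2: The information in one message.* Fix a $b$-bit quantizer and discard its null cells. Summing over the remaining cells $A$, define the seminorm
$$\|v\|^2=\int q(\theta)\sum_A\frac{\big(\int_Av(x-\theta)\,dx\big)^2}{\int_Af(x-\theta)\,dx}\,d\theta .$$
The prior-averaged Fisher information of the message is $\|f'\|^2$. By Cauchy–Schwarz,
$$\|v\|^2\le\int v^2/f.\tag{7}$$
A second bound uses the fact that the quantizer is chosen without knowledge of $\theta$.

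**Lemma 3.** *If $v(x)=\sum_j\zeta_jr_j^{-1}\varphi'(x/r_j)$, then $\|v\|^2\le C2^b\max_j\zeta_j^2$.*

*Proof:* Normalize so that $\max|\zeta_j|=1$. Since the $r_j$ are distinct powers of two, the Fourier transform of $v$ has modulus at most $\sum_jr_j|\omega|e^{-r_j^2\omega^2/2}\le C$. From $|\varphi'(z)|\le Cz^{-2}e^{-2|z|}$ and $\sum_jr_j\le2/\alpha$, we also get
$$|v(x)|\le C\alpha e^{-2\alpha|x|}\quad\text{for }|x|\ge1/(2\alpha).\tag{8}$$

Fix a cell $A$ and an interval $I$ of length $1/\alpha$ with center $x_0$. Put $\eta=\int_Ae^{-\alpha|x-x_0|}dx\le2/\alpha$. For $\theta\in I$, the bound $f\ge g/2$ gives $\int_Af(x-\theta)dx\ge c\alpha\eta$.

Let $A_0$ be the part of $A$ within distance $1/\alpha$ of $x_0$. By Plancherel's theorem,
$$\int\Big(\int_{A_0}v(x-\theta)dx\Big)^2d\theta\le C|A_0|\le C\eta .$$
For $x\notin[x_0-1/\alpha,x_0+1/\alpha]$ and $\theta\in I$, we have $|x-\theta|\ge|x-x_0|/2$. So (8) bounds the integral over $A\setminus A_0$ by $C\alpha\eta$. Its square integrates over $I$ to at most $C\alpha\eta^2\le C\eta$.

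The ratio belonging to $A$ therefore integrates over $I$ to at most $C/\alpha$. There are at most $2^b$ cells, at most $3\alpha W$ such intervals cover $[-W,W]$, and $q\le1/W$. ∎

Put $m=\min(b,J)$. We bound the three parts of $f'$ separately.

By (7), $\|\gamma g'\|^2\le\alpha^2$. Since $f\ge\varphi/(2s)$, (7) also gives $\|2\alpha\varphi'\|^2\le8\alpha^2s$. Lemma 3 bounds the latter seminorm squared by $C\alpha^22^b$, so it is at most $C\alpha^22^m$.

The remaining part is $\sum_ju_j$, where $u_j(x)=\lambda_j\varphi'(x/r_j)/(2sr_j)$. The sum over $j>m$ is empty unless $m=b$, so Lemma 3 gives
$$\Big\|\sum_{j>m}u_j\Big\|^2\le Cs^{-2}2^m\mu_m^2 .$$
For the other terms, use $f(x)\ge\tau_j^2\varphi(x/r_j)/(2s)$ and $\lambda_j\le2\tau_j\mu_j$ to obtain
$$\frac{|u_j(x)|}{\sqrt{f(x)}}\le\frac{\sqrt2\,\mu_j|x|}{\sqrt s\,r_j^2}\sqrt{\varphi(x/r_j)} .$$
For $i\le j$ this yields
$$\int\frac{|u_iu_j|}f\le\frac{C\mu_i^2r_j}{s\,r_i^2}=Cs^{-2}\,2^i\mu_i^2\,2^{i-j}.$$
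Sum over $i\le j\le m$ and apply (7). The triangle inequality then gives
$$\|f'\|^2\le C\alpha^22^m+Cs^{-2}\sum_{j\le m}2^j\mu_j^2.\tag{9}$$

*Step 3: The whole network.* Expanding $\mu_j^2$ gives
$$\sum_k\sum_{j\le\min(b_k,J)}2^j\mu_j^2\le\frac2{H_J^2}\sum_{i,l\le J}\frac{F_{\min(i,l)}}{F_iF_l}=\frac2{H_J^2}\sum_{i\le J}\frac{2i-1}{F_i}\le\frac4{H_J}.$$

Draw the $N$ variances independently from the mixing law of $f$, and draw $\theta$ from $q$. Given $\theta$ and the seed, the messages are independent. By (6) and (9), their total prior-averaged information is at most $C/D$. The van Trees inequality gives Bayes MSE at least $c\min(D,1)$.

By Chernoff's bound, the sampled network is inadmissible with probability at most $e^{-\alpha N/4}$. We may assume that the estimate lies in $[-W,W]$. The worst MSE over admissible Gaussian networks is therefore at least
$$c\min(D,1)-4W^2e^{-\alpha N/4}.$$
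By (2), $\min(D,1)\ge1/(\alpha N)$. For large $C_0$, the subtracted term is at most half of the first. ∎

Take $c_0\le1/C_0$. Then (2) and the two theorems show that
$$E^*(\mathbf b)\asymp\sigma^2D(\mathbf b)\qquad\text{whenever }D(\mathbf b)\le c_0/\log(W/\sigma).\tag{10}$$

This covers every allocation with $E^*(\mathbf b)\le c\sigma^2/\log(W/\sigma)$, for small $c$. To see this, take $\lceil\alpha N\rceil$ unit Gaussian noises and let the other variances tend to infinity. The van Trees inequality gives $E^*\ge1/(\alpha N+2)$. So the hypothesis of Theorem 2 holds, and its conclusion implies the condition in (10).

## IV. DISTRIBUTED ESTIMATION UNDER THE TOTAL BIT RATE CONSTRAINT

Let $E^*(N,B,R)$ be the minimum of $E^*(\mathbf b)$ over allocations with $K\le N$, $\sum_kb_k\le B$, and at most $R$ distinct rates. Write $\lg x=\max(2,\log x)$ and define
$$L=\log(1/\alpha),\qquad\ell_R=\lg^{(2R-1)}(1/\alpha),$$
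where the superscript denotes iteration. Thus $\ell_1=L$, $\ell_2=\lg\lg L$, and $\ell_R=2$ for large $R$.

**Theorem 3.** *Let*
$$\Delta=\alpha^{-4/3}\max\Big(\frac1N,\frac LB\Big)^{2/3}\max\Big(\frac1N,\frac{\ell_R}B\Big)^{1/3}.$$
*There is an absolute constant $c_1>0$ such that, if $\Delta\le c_1/\log(W/\sigma)$, then*
$$E^*(N,B,R)\asymp\sigma^2\Delta .$$
*The implied constants do not depend on $R$, and the lower bound holds for Gaussian networks.*

*Proof:* Put $\ell=\ell_R$, $P=\min(N,B/L)$ and $T=\min(N,B/\ell)$, so that $P\le T\le LP$. Let $s_*=(T/(\alpha^2P))^{1/3}$ and $J_*=\lfloor\log s_*\rfloor$. Since $3\le L\le1/\alpha$,
$$\Delta=\frac1{\alpha^2Ps_*}=\frac{s_*^2}T,\qquad\alpha^{-2/3}\le s_*\le\alpha^{-1},\qquad\frac L3\le J_*\le L .$$
In particular, $\alpha N\ge\alpha P\ge1/\Delta$. By Theorems 1 and 2, it suffices to show that the smallest feasible $D$ has order $\Delta$.

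Define $e_0=\ell$ and $e_{i+1}=2^{e_i}$. Then $e_{2R-2}\ge L$, with equality if $\ell>2$.

*Step 1: Every feasible allocation has $D\ge c\Delta$.* The ratio $2^b/b$ is nondecreasing on the positive integers, so $F_j\le2^j\min(N,B/j)$. For $J\le J_*$ this gives $F_J\le F_{J_*}\le3Ps_*$. The first term of (1) is then at least $\Delta/3$.

If all rates are at most $L/4$, then $F_J\le LP\alpha^{-1/4}$ for every $J$. In that case
$$D\ge\frac{\alpha^{-7/4}}{LP}\ge\frac{c\,\alpha^{-4/3}}P\ge c\Delta .$$

So assume that some rate exceeds $L/4$, and consider $J>J_*$. Since $4^J\ge s_*^2$, it suffices to prove $H_J\ge c/T$. We always have
$$H_J\ge\frac1{2K}\ge\frac1{2\min(N,B)} .$$
It therefore remains to prove $H_J\ge c\ell/B$ when $\ell\ge8$.

Set $t_0=\lfloor\ell/4\rfloor$ and $t_{i+1}=2^{t_i}$. Induction gives $t_i\le e_i/4$, so $t_{2R-2}\le L/4$. At most $R-1$ distinct rates lie below this value. Hence one of the $R$ intervals
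$$(0,t_0),\ (t_0,t_2),\ \dots,\ (t_{2R-4},t_{2R-2})$$
contains no rate.

If it is the first, then $K\le B/t_0$ and $H_J\ge t_0/(2B)$.

If it is $(t_{2i-2},t_{2i})$, take $j=t_{2i-1}\le J_*$. A rate $b\le t_{2i-2}$ has $2^b/b\le j/t_0$. A rate $b\ge t_{2i}$ has $2^j/b\le1\le j/t_0$. Thus $F_j\le Bj/t_0$ and $H_J\ge j/F_j\ge t_0/B$. Since $t_0\ge\ell/8$, the step is complete.

*Step 2: Some feasible allocation has $D\le C\Delta$.* Take $J=J_*$ and define
$$v_{-1}=0,\qquad v_0=16\lceil\ell\rceil,\qquad v_{i+1}=2^{v_i/4}\quad(i\ge0).$$
By induction, the $v_i$ with $i\ge0$ are multiples of 4 satisfying $v_{i+1}\ge2v_i$ and $v_i\ge16e_i$. So the first index $i_*$ with $v_{2i_*}\ge J$ is at most $R-1$.

For each $0\le i\le i_*$, activate
$$K_i=\Big\lfloor\frac{2^{-i}\ell T}{12\beta_i}\Big\rfloor\quad\text{sensors at rate }\beta_i=\min(v_{2i},J).$$
Activate another $\lfloor P/2\rfloor$ sensors at rate $J=\beta_{i_*}$.

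This uses at most $R$ rates and at most $\ell T/6+PL/2\le B$ bits. Since $\beta_i\ge\ell/3$, it uses at most $T/2+P/2\le N$ sensors.

Each floor loses at most a factor of two. Indeed, for $1\le i\le i_*$ we have $2^i\le v_{2i-2}<J$. So $2^i\beta_i\le L^2\le2/\alpha$ for all $i\le i_*$, while $T\ge P\ge1/(\alpha\Delta)$. All the rounded quantities are therefore at least 1 once $\Delta\le1/12$.

The last group gives $F_J\ge Ps_*/8$, so the first term of (1) is at most $8\Delta$.

For $v_{2i-1}<j\le\min(v_{2i+1},J)$, use $F_j\ge K_i2^{\min(v_{2i},j)}$. These ranges cover $1,\dots,J$, and the $i$-th contributes to $H_J$ at most
$$\frac{24\cdot2^iv_{2i}}{\ell T}\Big[(v_{2i-1}+2)2^{-v_{2i-1}}+v_{2i+1}^2\,2^{-v_{2i}}\Big].$$
For $i=0$, the bracket is at most 3 and the contribution is at most $C/T$. For $i\ge1$, we have $2^{-v_{2i-1}}=v_{2i}^{-4}$ and $v_{2i+1}^22^{-v_{2i}}=2^{-v_{2i}/2}$, so the bracket is at most $Cv_{2i}^{-3}$. Since $v_{2i}\ge4^i$, the contributions sum to $H_J\le C/T$.

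Hence $4^JH_J\le Cs_*^2/T=C\Delta$. ∎

With unrestricted rates, and within the range of Theorem 3, the MSE has three phases in the budget. It falls as $B^{-1}$ until $B$ is of order $N$, then as $B^{-2/3}$ until $B$ is of order $NL$. Further bits improve only the constant.

## V. COMPARISON WITH UNIFORM SCHEMES

The theorems allow an analytic comparison, so we report no simulations. Suppose that $K$ sensors all use rate $b$. Then
$$D\asymp\frac1K\max\big(\alpha^{-4/3},\ \alpha^{-2}2^{-b}\big).$$
The lower bound follows from (2) and $F_J\le K2^b$. For the upper bound, take $J=\min(b,\lfloor2L/3\rfloor)$, for which $H_J\le2/K$.

Under the condition in (10), the counterpart of the equivalent 1-bit MSE function of [1] is therefore
$$bK\,E^*\asymp\sigma^2\,b\,\max\big(\alpha^{-4/3},\ \alpha^{-2}2^{-b}\big).$$
It is minimized at $b=\frac23L+O(1)$. Using that rate for every sensor, as the homogeneous rule of [1] would suggest, is not order-optimal as $\alpha\to0$.

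For a dense network with $N\ge B\ge C\alpha^{-2}\log(W/\sigma)$, the results are as follows. Each entry has matching upper and lower bounds.

| Rates allowed | Order of $B\cdot\mathrm{MSE}/\sigma^2$ |
|---|---|
| One bit per sensor | $\alpha^{-2}$ |
| Best common rate | $\alpha^{-4/3}L$ |
| Two rates | $\alpha^{-4/3}L^{2/3}(\lg\lg L)^{1/3}$ |
| $R$ rates | $\alpha^{-4/3}L^{2/3}\ell_R^{1/3}$ |
| Unrestricted | $\alpha^{-4/3}L^{2/3}$ |

Let $\log^*x$ be the number of logarithms needed to bring $x$ to at most 1. The loss $\ell_R^{1/3}$ stays bounded as $\alpha\to0$ exactly when
$$R\ge\tfrac12\log^*(1/\alpha)-O(1).$$
Thus no fixed number of rates is order-optimal, although the loss with two rates already grows very slowly.

## VI. CONCLUSIONS

For uncalibrated networks with independent symmetric unimodal noise, shared randomness and no feedback, formula (1) gives the minimax MSE of any bit allocation up to absolute constants. This holds when $\alpha\le1/8$, $W\ge\sigma/\alpha$, and the MSE is below a small multiple of $\sigma^2/\log(W/\sigma)$. In a dense network, the best MSE times the bit budget has order $\sigma^2\alpha^{-4/3}\log^{2/3}(1/\alpha)$. Attaining it as $\alpha\to0$ requires an unbounded number of different rates, even though the sensors are interchangeable. Sharp constants, smaller budgets and narrower parameter ranges are not treated here.
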